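# Nonconvex Optimization with One Negative Eigenvalue: Lower Bounds, and a Faster Gradient-Free Method under a Curvature Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free methods can find an $\epsilon$-approximate second-order stationary point with $\tilde O(d\epsilon^{-7/4})$ function values when the gradient is $\ell$-Lipschitz and the Hessian is $\rho$-Lipschitz. We ask whether the problem is easier if the Hessian has at most one negative eigenvalue at every point. The answer depends on a uniform lower bound $\gamma\ge0$ on the second smallest eigenvalue.

The eigenvalue count alone saves at most logarithmic factors in high dimension. The $\epsilon^{-(p+1)/p}$ lower bound for randomized methods under a Lipschitz $p$-th derivative persists, and so does the $\epsilon^{-7/4}$ lower bound for deterministic gradient methods. In contrast, for $\gamma\ge32\sqrt{\rho\epsilon}$ we give a randomized method that finds a second-order stationary point from $\tilde O(d/\epsilon)$ exact function values, with the other parameters fixed.

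We also determine the deterministic gradient complexity of finding a first-order stationary point. With initial gap $\Delta$ and $\bar\gamma=\max\{\gamma,\sqrt{\rho\epsilon}\}$, it is $\tilde\Theta(\Delta\rho\ell^{1/2}\bar\gamma^{-3/2}\epsilon^{-1})$, provided the dimension is large and $\ell/\bar\gamma$ and $\rho^2\Delta/\bar\gamma^3$ are at least polylogarithmic.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is smooth, bounded below and possibly nonconvex. The usual goal is an approximate first-order stationary point (FOSP) or second-order stationary point (SOSP). When the gradient and Hessian are Lipschitz, accelerated methods find an SOSP with $\tilde O(\epsilon^{-7/4})$ gradients (Carmon et al., 2018; Jin et al., 2018). Zhang & Gu (2023) obtained the corresponding bound of $\tilde O(d\epsilon^{-7/4})$ function values.

The two test problems of Zhang & Gu share a property that their analysis does not use. The first is $\frac12x^\top Ax+\frac16\|x\|^3$, where $A$ has one eigenvalue $-1$ and all others at least $1$. The second is $\frac14\sum_ix_i^4-y\sum_ix_i+\frac d2y^2$, which is convex for fixed $y$. In both, the Hessian has at most one negative eigenvalue *everywhere*. We say that such functions have *index one*.

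This is the smallest departure from convexity that an eigenvalue count allows. Smooth convex functions need only $\tilde O(\epsilon^{-1})$ gradients (Carmon et al., 2021). It is therefore natural to ask whether index-one functions behave like convex functions or like general ones.

Existing lower bounds do not settle this. Carmon et al. (2020) proved the bound $\Omega(\epsilon^{-(p+1)/p})$ under a Lipschitz $p$-th derivative. The gradient lower bound $\Omega(\epsilon^{-7/4})$ is due to Zhou (2026) for deterministic methods and to Zhang et al. (2026) for randomized ones. Lower bounds for function values with a factor $d$ appear in Peng et al. (2026) and Xia & Yuan (2026). None of these statements restricts the index.

The closest result shows that gradient descent is optimal for Lipschitz gradients already in dimension seven (arXiv:2612.39689), and hence for index at most seven. Counting dimensions cannot reach index one, because the one-dimensional problem takes logarithmically many queries (Chewi et al., 2023). Pardalos & Vavasis (1991) proved hardness with one negative eigenvalue for a different task, global quadratic minimization under constraints.

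**Table 1:** Dependence on $d$, $\epsilon$ and $\gamma$. Lower bounds are for FOSPs in high dimension, under the conditions of the cited results.

| Reference | Class | Queries | Bound |
|---|---|---|---|
| Zhang & Gu (2023) | $\ell,\rho$; any index | values, randomized | $\tilde O(d\epsilon^{-7/4})$ |
| Zhou (2026) | $\ell,\rho$; any index | gradients, deterministic | $\Omega(\epsilon^{-7/4})$ |
| **Theorem 1** | $\ell,\rho$; index one, $\gamma\ge32\sqrt{\rho\epsilon}$ | values, randomized | $\tilde O(d\gamma^{-3/2}\epsilon^{-1})$ |
| **Corollary 1** | $\ell,\rho$; index one | gradients, deterministic, FOSP | $\tilde\Theta(\min\{\epsilon^{-7/4},\gamma^{-3/2}\epsilon^{-1}\})$ |
| **Theorem 3** | Lipschitz $D^pf$; index one | all derivatives, randomized | $\tilde\Omega(\epsilon^{-(p+1)/p})$ |
| **Theorem 3** | Lipschitz $D^pf$; index one | values, deterministic | $\tilde\Omega(d\epsilon^{-(p+1)/p})$ |

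**Contributions.**

- We construct hard functions that are strongly convex on a hyperplane of directions at every point. In high dimension they recover the general lower bounds of Carmon et al. (2020) and Zhou (2026) up to logarithms.
- For margin $\gamma\ge32\sqrt{\rho\epsilon}$, we give a gradient-free method whose dependence on the accuracy is $\tilde O(1/\epsilon)$.
- We prove matching upper and lower bounds for deterministic gradient methods that find FOSPs, on both sides of the threshold $\gamma\asymp\sqrt{\rho\epsilon}$, under the conditions of Theorem 2.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $d\ge2$. A variable in a subscript, as in $W_{mt}$, denotes a partial derivative. A tilde hides logarithmic factors.

### 2.2 Definitions

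**Definition 1.** A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz, and *$\rho$-Hessian Lipschitz* if its Hessian is $\rho$-Lipschitz.

**Definition 2.** A point $x$ is an *$\epsilon$-FOSP* if $\|\nabla f(x)\|\le\epsilon$. It is an *$\epsilon$-SOSP* if also $\lambda_1(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

**Definition 3.** A function has *index one with margin $\gamma\ge0$* if $\lambda_2(\nabla^2f(x))\ge\gamma$ for all $x$. The class $\mathcal F(\ell,\rho,\gamma,\Delta)$ consists of such functions that are $\ell$-smooth, are $\rho$-Hessian Lipschitz and satisfy $f(0)-\inf f\le\Delta$.

A *value* query returns $f(x)$. A *gradient* query returns $f(x)$ and $\nabla f(x)$. A *local* query returns $f(x)$ and all its derivatives. Answers and arithmetic are exact. In lower bounds, the output counts as a query.

### 2.3 Zeroth-Order Estimators

Let $\hat\nabla f(x)=\sum_i\frac{f(x+\mu e_i)-f(x-\mu e_i)}{2\mu}e_i$. For $\rho$-Hessian Lipschitz $f$, Lemmas 1 and 2 of Zhang & Gu (2023) give

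$$\|\hat\nabla f(x)-\nabla f(x)\|\le\tfrac16\rho\sqrt d\mu^2,$$
$$\|\hat\nabla f(x+v)-\hat\nabla f(x)-\nabla^2f(x)v\|\le\rho\big(\tfrac12\|v\|^2+\tfrac13\sqrt d\mu^2\big).$$

By shrinking $\mu$ and rescaling $v$, we obtain a gradient or a Hessian-vector product to any prescribed accuracy from $O(d)$ values. Two gradient queries likewise give a Hessian-vector product.

## 3 Algorithm Description

Assume $\gamma\ge32\sqrt{\rho\epsilon}$, and set

$$r=\frac{\gamma}{16\rho},\qquad h_*=\frac{\epsilon}{100\ell},\qquad\omega=\frac{h_*^2\sqrt{\rho\epsilon}}{32}.\tag{2}$$

We use negative curvature finding to identify a hyperplane on which the function is locally convex.

**Lemma 1.** *Let $f\in\mathcal F(\ell,\rho,\gamma,\Delta)$. With $O(\sqrt{\ell/\gamma}\log\frac{d\ell}{\gamma\delta_0})$ approximate Hessian-vector products at $x$, one can find a unit vector $e$ such that, with probability at least $1-\delta_0$,*
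$$v^\top\nabla^2f(x)v\ge\tfrac\gamma4\|v\|^2\quad\text{for all }v\perp e.$$

Next we regularize, using a penalty of the type introduced by Carmon et al. (2018):

$$f^x(y)=f(y)+\frac{\epsilon}{2r}\|y-x\|^2+2\ell(\|y-x\|-r)_+^2.\tag{3}$$

This function is strongly convex on each hyperplane $\{y:\langle y-x,e\rangle=s\}$. Let $y(s)$ be the output of Nesterov's accelerated method on that hyperplane, run until its value is within $\omega$ of the minimum. Only a search over the scalar $s$ remains.

**Algorithm 1** Zeroth-Order Slice Search

1. Set $x\leftarrow0$.
2. Compute $e$ at $x$ by Lemma 1. Set $s\leftarrow0$ and $h\leftarrow\sqrt{2r(\Delta+\epsilon r)/\epsilon}$.
3. While $h>h_*$: halve $h$, then replace $s$ by the minimizer of $f^x(y(\cdot))$ over $\{s-h,s,s+h\}$.
4. If $\|y(s)-x\|\le r/2$, return $y(s)$. Otherwise set $x\leftarrow y(s)$ and go to Line 2.

**Lemma 2.** *Suppose that $e$ satisfies the conclusion of Lemma 1 and $f(x)\le f(0)$. Then Line 3 uses $\tilde O(\sqrt{\ell/\gamma})$ approximate gradients and values. If Line 4 returns, its output is an $\epsilon$-SOSP. Otherwise $f(y(s))\le f(x)-\epsilon r/16$.*

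**Theorem 1.** *Let $f\in\mathcal F(\ell,\rho,\gamma,\Delta)$ and $\gamma\ge32\sqrt{\rho\epsilon}$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-SOSP after*

$$\tilde O\Big(d\sqrt{\frac\ell\gamma}\Big(1+\frac{\rho\Delta}{\gamma\epsilon}\Big)\Big)$$

*value queries. A deterministic variant finds an $\epsilon$-FOSP with $\tilde O(\sqrt{\ell/\gamma}\,(1+\rho\Delta/(\gamma\epsilon)))$ gradient queries, with no dependence on $d$.*

The proofs are in Appendix B.

## 4 Lower Bounds

**Theorem 2.** *There are absolute constants $C,N_0$ with the following property. Let $\gamma\ge0$, $\bar\gamma=\max\{\gamma,\sqrt{\rho\epsilon}\}$ and $N=\rho\Delta/(\bar\gamma\epsilon)$. Assume*

$$N\ge N_0,\qquad\min\{\ell/\bar\gamma,\ \rho^2\Delta/\bar\gamma^3\}\ge\ln^CN,\qquad d\ge N^5\sqrt{\ell/\bar\gamma}.$$

*For every algorithm of one of the following kinds, there is a $C^\infty$ function in $\mathcal F(\ell,\rho,\bar\gamma,\Delta)$ on which it needs the stated number of queries to reach an $\epsilon$-FOSP.*

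*(a) Randomized, local queries: at least $N/\ln^CN$, with probability at least $1/2$.*

*(b) Deterministic, value queries: at least $dN/\ln^CN$.*

*(c) Deterministic, gradient queries: at least $\sqrt{\ell/\bar\gamma}\,N/\ln^CN$.*

Part (c) matches Theorem 1 when $\gamma\ge32\sqrt{\rho\epsilon}$. For smaller $\gamma$, it matches the deterministic bound $\tilde O(\Delta\ell^{1/2}\rho^{1/4}\epsilon^{-7/4})$ of Carmon et al. (2017), which holds for any index. This proves the following.

**Corollary 1.** *Under the assumptions of Theorem 2, the deterministic gradient complexity of finding an $\epsilon$-FOSP in $\mathcal F(\ell,\rho,\gamma,\Delta)$ is*

$$\tilde\Theta\Big(\Delta\ell^{1/2}\min\Big\{\frac{\rho^{1/4}}{\epsilon^{7/4}},\ \frac{\rho}{\gamma^{3/2}\epsilon}\Big\}\Big).$$

**Theorem 3.** *For every integer $p\ge1$ there are $C,N_0$ with the following property. Let $N=\Delta L^{1/p}\epsilon^{-(p+1)/p}\ge N_0$ and $d\ge N^5$. Then conclusions (a) and (b) of Theorem 2 hold for $C^\infty$ functions with $L$-Lipschitz $p$-th derivative, $f(0)-\inf f\le\Delta$, and index one with margin $L^{1/p}\epsilon^{(p-1)/p}/\ln^CN$.*

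**Remark 1.** For $p=1$, Theorem 3 shows that gradient descent is optimal up to logarithms even when all but one of the Hessian eigenvalues lie in $[L/\ln^CN,\,L]$ at every point.

**Proof outline.** The hard function is a minimum of strongly convex functions over a single hidden scalar $t$. It has index one as long as the minimizer $t$ depends smoothly on the point.

We first work with nonincreasing vectors in $[0,1]^T$, read as profiles of an advancing front. The scalar $t$ locates the front by averaging over a window. This window must be wide on a long plateau, or the negative eigenvalue becomes large. It must be narrow at a sharp front, or the gradient reveals distant coordinates. We meet both needs by tying its width to the squared mass ahead of $t$. A term $y\ln y$ in the width $y$ then supplies strict convexity in $t$ at a logarithmic price.

A smoothed projection extends the function to the whole space. We cancel a periodic oscillation along its valley to make the slope arbitrarily small. Appendix C gives the construction, and Appendix D rotates and rescales it.

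Several tools are borrowed. Chains, rotations and the compression of long queries follow Carmon et al. (2020). Delay by tridiagonal blocks follows Carmon et al. (2021) and Zhou (2026). Smoothing hard functions by infimal convolution and by repeated averaging follows Guzmán & Nemirovski (2015) and Agarwal & Hazan (2018).

## 5 Conclusion

In high dimension, one negative eigenvalue already produces the standard nonconvex lower bounds up to logarithms. With a Lipschitz Hessian, a margin well above $\sqrt{\rho\epsilon}$ gives a faster rate, also from function values alone.

We have not proved parts (b) and (c) of Theorem 2 for randomized methods. Nor have we shown that value queries must pay the factors $d$ and $\sqrt{\ell/\gamma}$ together. Small dimension, and the limit $\epsilon\to0$ with $\ell/\gamma$ held constant, also remain open.

# Appendix

## A Auxiliary Lemmas

Let $\mathcal M=\{m\in\mathbb R^T:1\ge m_1\ge\dots\ge m_T\ge0\}$. Let $\Pi$ denote Euclidean projection onto this set, in any dimension.

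**Lemma 3.** *The map $\Pi$ is nonexpansive in $\|\cdot\|_\infty$, and*
$$\Pi(w)_i\le\max\{0,\max_{k\ge i}w_k\},\qquad\Pi(w)_1\ge\min\{1,w_1\}.$$
*Moreover, $\Pi(s,w)=(1,\Pi w)$ for $s\ge1$, and $\Pi(w,s)=(\Pi w,0)$ for $s\le0$.*

*Proof.* By the min-max formula for monotone regression (Robertson et al., 1988), $\Pi(w)_i$ equals $\min_{j\le i}\max_{k\ge i}\frac{w_j+\dots+w_k}{k-j+1}$, clipped to $[0,1]$. This gives the first three claims. In the last two, the stated point is optimal when the order constraint on the new coordinate is dropped, and it satisfies that constraint. □

Let $\zeta$ have density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. This density is even, smooth and at most $1$, and it has finite Fisher information. Given $p$ and $\tau>0$, let $\xi=\frac\tau p(\zeta^1+\dots+\zeta^p)\in\mathbb R^T$, where all coordinates of all $\zeta^j$ are independent copies of $\zeta$. Then $\|\xi\|_\infty\le\tau$. Put $\bar\Pi(w)=\mathbb E\,\Pi(w+\xi)$.

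**Lemma 4.** *The map $\bar\Pi$ is smooth, and $\|D^k\bar\Pi\|\le(Cp/\tau)^{k-1}$ for $1\le k\le p$, with $C$ absolute. There is a closed $1$-strongly convex function $R$, with domain in $\mathcal M$, such that $w\in\partial R(m)$ if and only if $m=\bar\Pi(w)$.*

*Proof.* Let $\psi$ be a bounded vector-valued function and $v$ a unit vector. Differentiating the density gives
$$\|D_v\,\mathbb E\,\psi(w+s\zeta^1)\|\le Cs^{-1}\sup\|\psi\|,$$
because the coordinate scores are independent, centered and of bounded variance. Start from $\|D\Pi\|\le1$ almost everywhere, and use one convolution for each further derivative.

The map $\Pi$ is the gradient of a convex $1$-smooth function, so $\bar\Pi$ is too. Take $R$ to be the conjugate of the latter function. □

**Lemma 5.** *Let $E(u,v(u))=0$ with $E$ smooth, and let $B\ge2$. Suppose that at some point $\|E_v^{-1}\|\le B$, and that all derivatives of $E$ of orders $1,\dots,k$, except possibly $E_v$, have norm at most $B$. Then the derivatives of $v$ of orders $1,\dots,k$ have norm at most $B^{C_k}$ there.*

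*Suppose also that $E=H_v$, and that the derivatives of $H$ of orders $2,\dots,k+1$, except possibly $H_{vv}$, have norm at most $B$. Then those of $H(u,v(u))$ have norm at most $B^{C_k}$.*

*Proof.* Differentiating the equation $j$ times expresses $E_vD^jv$ through lower derivatives of $v$ and the bounded derivatives of $E$. Induct on $j$. For the second part, differentiate the gradient $H_u(u,v(u))$. Only operator norms occur, so $C_k$ does not depend on the dimensions. □

**Lemma 6** (Carmon et al., 2017, Algorithm 1 and Corollary 1)**.** *Let $H$ be $L$-smooth, let $0<\sigma\le L$, and fix $x$ and $\epsilon'>0$. A deterministic routine returns one of the following:*

- *a point $y$ with $H(y)\le H(x)$ and $\|\nabla H(y)\|\le\epsilon'$;*
- *points $u,v$ with $H(u)<H(v)+\langle\nabla H(v),u-v\rangle+\frac\sigma2\|u-v\|^2$.*

*It uses $O(\sqrt{L/\sigma}\log(2+LM/\epsilon'^2))$ gradient queries, where $M$ bounds $H(x)-H(z)+\frac\sigma2\|z-x\|^2$ on $\{z:H(z)\le H(x)\}$.*

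## B Proof of Main Results of Algorithm 1

The Chebyshev and Nesterov recurrences below run for a preset number $k$ of steps, and each step is $O(1)$-Lipschitz in its state. Errors therefore grow by at most $2^{O(k)}$. By Section 2.3, we can make the final error as small as needed at no cost in queries.

**Proof of Lemma 1.** Let $H=\nabla^2f(x)$, with unit bottom eigenvector $w$. If $\lambda_1(H)>\gamma/2$, every unit vector $e$ works.

Otherwise, the matrix $I-(H-\gamma I)/\ell$ has eigenvalue at least $1+\gamma/(2\ell)$ on $w$, and its other eigenvalues lie in $[0,1]$. Apply the degree-$k$ Chebyshev polynomial of this matrix to a uniformly random unit vector $v_0$. The $w$-component grows by a factor of at least $\frac12(1+\sqrt{\gamma/\ell})^k$, and no other component grows.

With probability at least $1-\delta_0$ we have $|\langle v_0,w\rangle|\ge\delta_0/\sqrt d$. For the stated $k$, the normalized result $e$ then satisfies $1-\langle e,w\rangle^2\le\gamma/(4\ell)$. Every unit $v\perp e$ has $\langle v,w\rangle^2\le\gamma/(4\ell)$, so
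$$v^\top Hv\ge\gamma-(\gamma+\ell)\frac{\gamma}{4\ell}\ge\frac\gamma2.\qquad□$$

**Proof of Lemma 2.** Since $\epsilon/r\le\frac12\sqrt{\rho\epsilon}\le\ell$, the function $f^x$ is $6\ell$-smooth. Within distance $2r$ of $x$, its curvature on $e^\perp$ is at least $\gamma/4-2\rho r=\gamma/8$. Farther away, the last term of (3) has Hessian at least $2\ell I$, so $\nabla^2f^x\succeq\ell I$.

Thus each slice problem has condition number at most $48\ell/\gamma$. Its initial gap at $x+se$ is polynomial in the parameters, because $\|\nabla f(x)\|\le\sqrt{2\ell\Delta}$. Nesterov's method solves it in $\tilde O(\sqrt{\ell/\gamma})$ steps (Nesterov, 2018), and Line 3 visits logarithmically many slices.

Line 3 maintains the invariant $f^x(y(s))\le f^x(y(s\pm h))$. Initially,
$$f^x(y(\pm h))\ge\inf f+\Delta+\epsilon r\ge f(x)+\omega\ge f^x(y(0)).$$
After a halving, each neighbor of the new center was either compared with it or was a neighbor of the old center. So the invariant persists.

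At the end, $h_*/2<h\le h_*$. The point $y=y(s)$ satisfies $f^x(y)\le f(x)+\omega$ and

$$f^x(y+v)\ge f^x(y)-\omega\quad\text{whenever }\langle v,e\rangle\in\{0,\pm h\}.\tag{4}$$

If $\|y-x\|>r/2$, then $f(y)\le f(x)+\omega-\epsilon r/8\le f(x)-\epsilon r/16$.

Suppose instead that $\|y-x\|\le r/2$. Smoothness and (4) give
$$\|\nabla f^x(y)\|\le\sqrt{12\ell\omega}+3\ell h+\omega/h\le\epsilon/2,$$
and hence $\|\nabla f(y)\|\le\epsilon$.

Let $w$ be a unit eigenvector of $\nabla^2f^x(y)$ with eigenvalue $\lambda<0$, and put $\beta=\langle w,e\rangle$. Testing the Hessian on $w-\beta e\perp e$ gives
$$\tfrac\gamma8(1-\beta^2)\le\lambda(1-2\beta^2)+6\ell\beta^2,$$
so $\beta^2\ge\gamma/(96\ell)$. The vector $v=hw/\beta$ therefore satisfies $h\le\|v\|\le\epsilon/(10\gamma)\le r/2$. The last term of (3) vanishes between $y-v$ and $y+v$. Adding (4) for $\pm v$ yields
$$-2\omega\le\lambda\|v\|^2+\tfrac\rho3\|v\|^3.$$
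By (2), $\lambda\ge-\frac12\sqrt{\rho\epsilon}$. Thus $\nabla^2f(y)=\nabla^2f^x(y)-\frac\epsilon rI\succeq-\sqrt{\rho\epsilon}\,I$. □

**Proof of Theorem 1.** By Lemma 2 there are at most $1+256\rho\Delta/(\gamma\epsilon)$ rounds. Let $\delta_0$ be $\delta$ divided by this number, and take a union bound.

For the deterministic variant, begin each round by applying Lemma 6 to $f^x$, with $\sigma=\gamma/8$ and $\epsilon'=\epsilon/2$. The quadratic term in (3) makes $M$ polynomial in the parameters. If the routine returns $y$, use it in Line 4. The first-order conclusions of Lemma 2 hold unchanged.

Otherwise, $f^x$ has curvature below $\gamma/8$ somewhere in the direction $v_0=(u-v)/\|u-v\|$. This can only happen within distance $2r$ of $x$, so $v_0^\top\nabla^2f(x)v_0<\gamma/4$. It follows that $\langle v_0,w\rangle^2\ge\gamma/(4\ell)$ for the bottom eigenvector $w$ of $\nabla^2f(x)$. Hence $v_0$ can replace the random vector in Lemma 1. □

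## C Construction of the Hard Function

Fix $p\ge2$, a sufficiently large integer $T$, and an integer $y_0\in[100,T/100]$. Put $a=1/100$ and $\alpha=1/\ln T$. Let $K=C_0\ln T$, where the absolute constant $C_0$ is fixed in Lemma 7. Exponents in $K^{O(1)}$ depend only on $p$.

### C.1 The Cost of a Profile

Read $m\in\mathbb R^T$ as the step function equal to $m_i$ on $(i-1,i]$, to $1$ on $(-\infty,0]$, and to $0$ on $(T,\infty)$. For a position $t$ and a width $y\ge1$, define

$$S=\mathbb E\int_0^{t+y\zeta}m(u)\,du,\qquad Q=\mathbb E\int_{t+y\zeta}^\infty m(u)^2\,du,\qquad\sigma=\mathbb E\,m(t+y\zeta).$$

Let $c(u)=\Pr[t+y\zeta>u]$ and $c_i=\int_{i-1}^ic(u)\,du$. The vector $c$ lies in $\mathcal M$. We have $S=\int m\,(c-\mathbf 1_{u\le0})$ and $Q=\int m^2(1-c)$, so both are smooth in $(m,t,y)$.

For $m\in\mathcal M$, monotonicity makes $-S$ and $Q$ convex in $(t,y)$. Also,

$$S_m=c,\quad(Q_m)_i=2(1-c_i)m_i,\quad S_t=\sigma,\quad\sigma^2\le-Q_t\le1,\quad-S_y,\,Q_y\in[0,1].\tag{5}$$

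For a small absolute constant $\kappa>0$, let $Y(m,t)$ be the unique solution $y$ of

$$y=y_0+\kappa Q(m,t,y).\tag{6}$$

It is smooth for $m$ near $\mathcal M$. For $m\in\mathcal M$ and $t>0$ we have $Q\le T+y$, so $y_0\le Y\le T$. If $m$ vanishes beyond $t+Y+1$, then $Q\le2Y+1$. Hence

$$m(u)=0\text{ for all }u>t+Y+1\quad\Longrightarrow\quad Y<2y_0.\tag{7}$$

Let $\Phi(y)=\alpha(y\ln y-y)$ and $\Psi(t)=-y_0\ln(t-3y_0)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For $t>3y_0$, define

$$W^0(m,t)=\tfrac12\|m\|^2+a\langle\mathbf 1,m\rangle-(1+2a)S(m,t,Y)+\Phi(Y),$$
$$W(m,t)=W^0(m,t)+\theta t+\Psi(t)+\chi(Y/y_0)\beta(t).$$

Call $(\theta,\beta)$ *admissible* if $\theta\in[\frac14,\frac34]$ and $\beta$ is smooth with $|\beta|,|\beta'|,|\beta''|\le\kappa'\alpha/y_0$. Here $\kappa'$ is another small absolute constant. From now on, $c$ and $\sigma$ are evaluated at $y=Y(m,t)$.

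**Lemma 7.** *The constants $\kappa,\kappa',C_0$ can be chosen so that the following hold for all admissible $(\theta,\beta)$, $m\in\mathcal M$ and $t>3y_0$.*

*(a) $\|D_m^j\partial_t^kW^0\|\le C_{jk}\,y^{1-j/2-k}$ whenever $j+k\ge2$.*

*(b) $\frac12I\preceq W_{mm}\preceq2I$, and*
$$\|W_m-(m-c+a(\mathbf 1-2c))\|_\infty\le a/4,\qquad|W_t-(\theta+\Psi'-\sigma)|\le3a.$$

*(c) $W(m,\cdot)$ has a unique minimizer $t(m)\ge4y_0$. There, either $\sigma\ge1/10$ or $t(m)\le13y_0$.*

*(d) The functions $t(m)$ and $V(m)=W(m,t(m))$ extend smoothly near $\mathcal M$, and $\|\nabla^2V\|\le K/2$ on $\mathcal M$. If $y_0$ and the first $p+1$ derivatives of $\beta$ are at most $K^{O(1)}$, then so are the derivatives of $V$ of orders $2,\dots,p+1$.*

*Proof.* (a) Around the given point, use the variables $m+\sqrt y\,\hat m$, $t+y\hat t$ and $y\hat y$. Every derivative of $c(u)$ of positive order in $(\hat t,\hat y)$ is bounded and supported on $|u-t|\le y$. Its $L^1$ norm is therefore $O(y)$ and its $L^2$ norm is $O(\sqrt y)$. Also,
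$$\|Q_m\|^2\le4Q\le4y/\kappa,\qquad\|Q_{mm}\|\le2,\qquad0\le\Phi'\le1.$$
So all positive-order derivatives of $S/y$, $Q/y$ and $\Phi/y$ in the new variables are bounded by constants, except the first derivative of $S/y$ in $\hat m$. That one does not enter any derivative of $W^0$ of order two or more.

Lemma 5 applied to (6) bounds all positive-order derivatives of $Y/y$. The chain rule and rescaling give (a). They also show that the first and second derivatives of $\chi(Y/y_0)\beta(t)$ are $O(\kappa'\alpha/y_0)$. These derivatives vanish unless $y\le3y_0$.

(b) With constants independent of $\kappa$, the norms of $S_{my}$ and $Q_{my}$ are $O(y^{-1/2})$, while $S_{yy}$, $Q_{yy}$ and $\Phi''$ are $O(1/y)$. Differentiating (6) gives
$$\|Y_m\|=O(\sqrt{\kappa y}),\qquad\|Y_m\|_\infty+|Y_t|+\|Y_{mm}\|=O(\kappa).$$
With $Z=\Phi'-(1+2a)S_y\in[0,3]$, we have

$$W^0_m=m+a\mathbf 1-(1+2a)c+ZY_m,\qquad W^0_t=-(1+2a)\sigma+ZY_t.\tag{8}$$

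One more differentiation gives $\|W^0_{mm}-I\|=O(\sqrt\kappa)$. Choose $\kappa$ small, and then $\kappa'$ small.

(c) Differentiating (6) twice and using the convexity of $Q$ gives $Y_{tt}\ge0$. By (5), $|Y_t|\ge\kappa\sigma^2$. Since $-S$ is convex in $(t,y)$ and $Z\ge0$,
$$W^0_{tt}\ge\Phi''Y_t^2\ge\alpha\kappa^2\sigma^4/y.$$
At a critical point of $W(m,\cdot)$, part (b) gives $1/5\le\sigma+|\Psi'|\le1$. So $t\ge4y_0$, and either $\sigma\ge1/10$ or $t\le13y_0$. In the latter case $\Psi''\ge1/(100y)$. For small $\kappa'$, both cases yield

$$W_{tt}\ge c_0\alpha\,(1/y+\Psi'')\tag{9}$$

with an absolute $c_0>0$. Every critical point is thus a strict local minimum, so there is at most one. One exists because $W\to\infty$ at both ends of $(3y_0,\infty)$.

(d) Smoothness follows from (9). Measure $t$ in units of $(1/y+\Psi'')^{-1/2}$, evaluated at the given point. This unit is at most $\sqrt y$ and at most $(t-3y_0)/\sqrt{y_0}$. By (a), all derivatives of $W^0+\Psi$ of order at least two are then bounded by constants. So are the second derivatives of the $\beta$-term.

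In these units (9) reads $W_{tt}\ge c_0\alpha$. Hence
$$\nabla^2V=W_{mm}-W_{mt}W_{mt}^\top/W_{tt}$$
has norm $O(1/\alpha)$, which fixes $C_0$. Lemma 5 gives the higher derivatives. □

### C.2 Extension to the Whole Space

Let $\tau=a/(4K)$ and $\nu=1/(3K)$, and take $R$ from Lemma 4. Define

$$G(x,t)=\max_m\{\langle x,m\rangle-R(m)-W(m,t)/K\},\qquad g(x)=\max_{t>3y_0}G(x,t).$$

**Lemma 8.** *(a) $G$ is smooth, and $0\preceq G_{xx}\preceq(1-\nu)I$. We have $G_x=m$ and $G_t=-W_t(m,t)/K$, where $m$ is the unique solution in $\mathcal M$ of*

$$m=\bar\Pi\big(x-W_m(m,t)/K\big).\tag{10}$$

*(b) There is a smooth $t^*(x)\ge4y_0$ at which $g=G$, $\nabla g=G_x$ and $G_t=0$. The quadratic forms $\nabla^2g$ and $G_{xx}$ agree on $\nabla t^*(x)^\perp$. Under the extra hypothesis of Lemma 7(d), the derivatives of $g$ of orders $2,\dots,p+1$ are at most $K^{O(1)}$.*

*(c) Let $b=16y_0$, and let $s\ge0$ be an integer. If $x_i\le\tau$ for all $i>s$, then $t^*(x)\le s+b$ and $\partial_ig(x)=0$ for all $i>s+b$.*

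*Proof.* (a) The function $R+W(\cdot,t)/K$ is $(1+\frac1{2K})$-strongly convex, which bounds the curvature of its conjugate $G(\cdot,t)$. Equation (10) is the optimality condition. Its right side is a smooth contraction in $m$ with factor at most $1/2$, so the solution is unique and smooth. The formulas for the derivatives follow from the envelope theorem.

(b) We have $g(x)=\max_m\{\langle x,m\rangle-R(m)-V(m)/K\}$. By Lemma 7(d), this objective is strongly concave. Its maximizer $m(x)=\nabla g(x)$ solves the contractive equation $m=\bar\Pi(x-\nabla V(m)/K)$.

Set $t^*(x)=t(m(x))$. Since $\nabla V(m)=W_m(m,t(m))$, the vector $m(x)$ solves (10) at $t^*(x)$. Differentiating $\nabla g(x)=G_x(x,t^*(x))$ gives the claim about quadratic forms. Lemmas 4 and 5 give the derivative bounds.

(c) Let $t=t^*(x)$ and $w=x+\xi-W_m/K$. By Lemma 7(b), $w_k\le2c_k/K$ for all $k>s$ and every value of $\xi$. Lemma 3 then gives $m_i\le2c_i/K$ for $i>s$. In particular, $m$ vanishes beyond $\max\{s,t+y+1\}$.

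If $t+y+1\le s$, we are done. Otherwise (7) gives $y<2y_0$. By Lemma 7(c), either $t\le13y_0$ or $\sigma\ge1/10>2/K$. The second case forces $t-y<s$. In both cases $t+y+1\le s+b$. □

### C.3 Blocks

Each coordinate of $x$ will be read from a block $z\in\mathbb R^n$ through a map $X:\mathbb R^n\to\mathbb R$. Each block also carries a quadratic form with matrix $A$.

*Type I.* Take $n=1$, $A=1$ and $X(z)=z$.

*Type II.* Let $3$ divide $n$. Let $q^-(z)$ and $q^+(z)$ be $3/\sqrt n$ times the sums of the first and last thirds of the entries of $z$. With $\varphi(u)=\tau\tanh(u/\tau)$ and $\psi(u)=\tau^{-1}\tanh(\tau u)$, put

$$X=\varphi(q^--q^+)+\varphi'(q^--q^+)\,\psi(q^+).$$

The functionals $q^\pm$ have norm $\sqrt3$. So the first $p+1$ derivatives of $X$ are bounded by some $P=K^{O(1)}$, with $P\ge1$ independent of $n$. Set $\Gamma=P^2/\tau$ and

$$z^\top Az=\|z\|^2+\Gamma n^2\sum_{j<n}(z_{j+1}-z_j)^2.$$

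Direct differentiation shows that

$$q^+(z)=0\quad\Longrightarrow\quad|X(z)|<\tau\ \text{ and }\ \nabla X(z)=\varphi'(q^-)\nabla q^-.\tag{11}$$

For either type and $z=(z_1,\dots,z_T)\in(\mathbb R^n)^T$, write $X(z)=(X(z_i))_{i\le T}$. Define

$$F_t(z)=\tfrac12\sum_iz_i^\top Az_i-G(X(z),t),\qquad F(z)=\min_tF_t(z).$$

**Lemma 9.** *Each $F_t$ is $\nu/2$-strongly convex. If a single block satisfies $Az=m\nabla X(z)$ with $m\in[0,1]$, then $|X(z)-m|\le\tau$.*

*Proof.* Type I follows from Lemma 8(a). For Type II, let $e=\mathbf 1/\sqrt n$. The smallest positive eigenvalue of the path Laplacian is at least $4/n^2$, so $A\succeq I+4\Gamma(I-ee^\top)$. Since $q^\pm(e)=1$, we have
$$0\le\partial_eX\le1,\qquad|\partial_e^2X|\le\tau,\qquad X(ue)=\psi(u).$$

Split a direction $v$ blockwise into parts parallel and orthogonal to $e$, of total norms $v_\parallel$ and $v_\perp$. Using $0\le(G_x)_i\le1$ and $\tau\le\nu/4$,

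$$\begin{aligned}D^2F_t[v,v]&\ge v_\parallel^2+(1+4\Gamma)v_\perp^2-(1-\nu)(v_\parallel+Pv_\perp)^2-\tau v_\parallel^2-2Pv_\parallel v_\perp-Pv_\perp^2\\&\ge\tfrac\nu2v_\parallel^2+(1+4\Gamma-2P^2-16P^2/\nu)v_\perp^2\ \ge\ \tfrac\nu2\|v\|^2.\end{aligned}$$

For the second claim, write $z=ue+z^\perp$. The equation gives $\|z^\perp\|\le P/(4\Gamma)$ and $u=m\,\partial_eX(z)\in[0,1]$. Therefore
$$|X(z)-m|\le2P\|z^\perp\|+|\psi(u)-u|+|\psi'(u)-1|\le\tau/2+2\tau^2\le\tau.\qquad□$$

### C.4 The Slope of the Valley

Let $\phi(t)=K\min_zF_t(z)$, and let $J_0=(3y_0,T-3y_0]$.

**Lemma 10.** *There is a choice $y_0=K^{O(1)}$, independent of $n$, with the following property. For every $\eta\in(0,1/10]$ there is an admissible $(\theta,\beta)$ such that the first $p+1$ derivatives of $\beta$ are at most $K^{O(1)}$ and*

$$\phi'=-\eta+\Psi'\ \text{ on }J_0,\qquad\phi'\ge-1\ \text{ on }[T-3y_0,\infty),\qquad\phi'>0\ \text{ on }[T+2y_0,\infty).$$

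*Proof.* **The minimizer.** First take $\beta=0$. The minimizer $z$ of $F_t$ is characterized by (10) at $x=X(z)$, together with $Az_i=m_i\nabla X(z_i)$ for all $i$. By Lemma 9, $\|x-m\|_\infty\le\tau$. Hence $m=\mathbb E\,\Pi(w)$, where for every value of $\xi$,

$$w=m+\tfrac1K\big(c-m+a(2c-\mathbf 1)+\varepsilon\big),\qquad\|\varepsilon\|_\infty\le3a/4.$$

Lemma 3 now has three consequences.

1. The vector $m+(c-m)/K$ lies in $\mathcal M$. Nonexpansiveness gives $\|m-c\|_\infty\le2a$.
2. If $c_i=0$, then $w_k\le m_i-\tau$ for all $k\ge i$. Thus $m_i\le(m_i-\tau)_+$, so $m_i=0$ and $w_i<0$. By (7), $y<2y_0$.
3. Since $t-y>y_0$, we have $c_1=1$ and $w_1\ge m_1+\tau$. Thus $m_1=1$ and $w_1>1$.

Because $y<2y_0$, the cutoff $\chi$ equals $1$ near this solution. The same $(z,m)$ therefore solves the equations for every admissible $(\theta,\beta)$. Consequently
$$\phi=\phi_0+\theta t+\Psi+\beta,\qquad\phi_0'(t)=W^0_t(m,t),$$
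where $\phi_0$ does not depend on $(\theta,\beta)$.

**Periodicity.** For $t\in J_0$ we have $c_T=0$, so $m_T=0$ and $w_T<0$. Shift the solution to
$$z'=(z_1,z_1,\dots,z_{T-1}),\qquad m'=(m_1,m_1,\dots,m_{T-1}).$$
The step function of $m'$ is the translate of that of $m$ by $1$. So $Y$ and $W^0_t$ take the same values at $(m',t+1)$ as at $(m,t)$. By (5) and (8), $W^0_m$ shifts in the same way as $m$.

The coordinates of $\xi$ are independent and identically distributed. By the last two identities of Lemma 3, $(z',m')$ therefore solves the equations at $t+1$. Hence $\phi_0'$ is $1$-periodic on $J_0$.

On the window, $|m(u)-c(u)|\le2a+1/y_0$. Also $\mathbb E\,c(t+y\zeta)=1/2$. By Lemma 7(b), the mean of $\phi_0'$ over a period is $-\theta_0$ for some $\theta_0\in[0.4,0.6]$.

**Cancellation.** Let $\theta=\theta_0-\eta$. Let $\beta$ be the $1$-periodic function with $\beta(0)=0$ and $\beta'=-\phi_0'-\theta_0$ on $J_0$. This gives the required slope, provided that $\beta$ is admissible.

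To check this, measure $t$ in units of $\sqrt{y_0}$. By Lemma 7(a), the derivatives of $W^0$ of order at least two are then bounded by constants. Apply Lemma 5 to (10), and then to the minimization over $z$, using Lemma 9. In the original units this gives
$$|\phi_0^{(k)}|\le K^{O(1)}y_0^{-k/2}\qquad(2\le k\le p+1).$$
The factor $K^{O(1)}$ does not depend on $y_0$. It does not depend on $n$ either, because $A$ enters only the Hessian in $z$.

By periodicity, each of $\beta,\beta',\beta''$ has a zero in every period. So each is bounded by
$$\sup|\beta'''|\le K^{O(1)}y_0^{-3/2}.$$
This is at most $\kappa'\alpha/y_0$ when $y_0$ is a large enough power of $K$, rounded up to an integer.

Finally, $\phi'=W_t$. The last two claims follow from Lemma 7(b), because $|\Psi'|\le1/94$ for $t\ge T-3y_0$ and $\sigma=0$ for $t\ge T+2y_0$. □

**Proposition 1.** *Let $\eta\in[1/T,1/10]$, and choose the parameters as in Lemma 10. For some $\Lambda=(\ln T)^{O(1)}$, independent of $n$ and $\eta$, the following hold for both block types.*

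*(a) $F$ is $C^\infty$, and $\lambda_2(\nabla^2F)\ge1/\Lambda$ everywhere.*

*(b) $\|\nabla^2F\|\le\Lambda n^2$, and $\|D^kF\|\le\Lambda$ for $3\le k\le p+1$.*

*(c) $F(0)-\inf F\le\Lambda\eta T$.*

*(d) If $X(z_i)\le\tau$ for all $i>T/2$, then $\|\nabla F(z)\|>\eta/\Lambda$.*

*Proof.* We have $F(z)=\frac12\sum_iz_i^\top Az_i-g(X(z))$. Part (b) follows from Lemma 8(b), the chain rule and $\nabla g\in[0,1]^T$. Let $t=t^*(X(z))$. The Hessians of $F$ and $F_t$ agree as quadratic forms on a hyperplane, so Lemma 9 gives (a).

For (c), let $t=t^*(0)\in[4y_0,b]$. By Lemma 8(c), $\nabla F_t(0)$ is supported on $b$ blocks, so its norm is at most $K^{O(1)}$. Strong convexity gives $F(0)\le\phi(t)/K+K^{O(1)}$. By Lemma 10,
$$\phi(t)-\inf\phi\le\eta T+y_0\ln T+5y_0.$$
Now use $\eta T\ge1$ and $\inf F=\inf\phi/K$.

For (d), Lemma 8(c) places $t=t^*(X(z))$ in $J_0$. Let $z^*$ minimize $F_t$. Then
$$\partial_tF_t(z)=0,\qquad\partial_tF_t(z^*)=\phi'(t)/K\le-\eta/K.$$
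Lemma 7(a) and (10) give $\|\nabla_z\partial_tF_t\|\le K^{O(1)}$, so $\|z-z^*\|\ge\eta K^{-O(1)}$. Finally,
$$\|\nabla F(z)\|=\|\nabla F_t(z)\|\ge\tfrac\nu2\|z-z^*\|.\qquad□$$

## D Proof of the Lower Bounds

Put $J=\lfloor T/(2b)\rfloor$. We first prove lower bounds for reaching gradient norm $\eta/\Lambda$. We enlarge $\Lambda$ by constant factors when needed.

### D.1 Local Queries and Value Queries

Use Type I, and let $d\ge T^5$. For $U\in\mathbb R^{d\times T}$ with orthonormal columns $u_i$, define

$$f_U(x)=\tfrac12\|x\|^2-g(z),\qquad z=U^\top\varrho(x),\qquad\varrho(x)=\frac{x}{\sqrt{1+\|x\|^2/T^4}}.$$

We have $\|\varrho\|\le T^2$, $\|D\varrho\|\le1$, $\|D^k\varrho\|=O(T^{-2})$ for $k\ge2$, and $\|\nabla g\|\le\sqrt T$. By Lemma 8, $\nabla^2f_U$ is at least $\nu-O(T^{-3/2})$ on a hyperplane. So $f_U$ inherits (a) and (b) of Proposition 1. It inherits (c) because $f_U(x)\ge F(z)$, with equality at $x=0$.

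It also inherits (d). If $\|x\|\ge2\sqrt T$, then $\|\nabla f_U(x)\|\ge\sqrt T$. Otherwise
$$\|U^\top\nabla f_U(x)-\nabla F(z)\|=O(T^{-5/2}),$$
which is negligible compared with $\eta/\Lambda$.

Let $f_j$ be $f_U$ with every $z_i$, $i>jb$, replaced by $0$. By Lemma 8(c),

$$z_i\le\tau\ \text{ for all }i>(j-1)b\quad\Longrightarrow\quad f_U(x)=f_j(x).\tag{12}$$

We use the standard bound $\Pr[\langle u,v\rangle\ge\tau]\le\exp(-d'\tau^2/(2T^4))$. It holds when $\|v\|\le T^2$ and $u$ is uniform on the unit sphere of a $d'$-dimensional subspace.

**Randomized local queries.** Draw $U$ uniformly. Consider the run in which query $j$ is answered from $f_j$. Query $j$ then depends only on the random seed and the first $(j-1)b$ columns. Given these, each later column is uniform on a sphere in dimension at least $d-T$.

By a union bound, with probability at least $1/2$ every query $j\le J$ has $z_i<\tau$ for all $i>(j-1)b$. On this event, (12) holds in a neighborhood of each query. By induction, the run coincides with the run on $f_U$. By (d), none of the $J$ queries is stationary to accuracy $\eta/\Lambda$. Averaging over $U$ gives a fixed hard function.

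**Deterministic value queries.** Divide the queries into $J$ phases of length $\lfloor d/2\rfloor$. In phase $j$, answer from $f_{j-1}$. After the phase, choose the next $b$ columns, or all remaining columns if $j=J$, so that:

- they are orthonormal, and orthogonal to the earlier columns and to the queries of this phase;
- their inner products with $\varrho(x)$ are at most $\tau$ for every earlier query $x$.

The first condition leaves a subspace of dimension at least $d/4$. A random choice in it meets the second with positive probability, since $dT^2\exp(-d\tau^2/(8T^4))<1$.

Every query in phase $j$ now satisfies the hypothesis of (12), and has $z_i=0$ for $(j-1)b<i\le jb$. So the answer given equals $f_U$. By (d), all $J\lfloor d/2\rfloor$ queries fail.

### D.2 Gradient Queries

Use Type II. For $0\le j<J$ and $0\le l\le n/3$, let $E_{j,l}$ be the coordinate subspace in which:

- blocks $i\le jb$ are unrestricted;
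- blocks $jb<i\le(j+1)b$ are supported on their first $n/3+l$ entries;
- all later blocks are zero.

List these nested subspaces in lexicographic order as $E_0,\dots,E_{M-1}$, where $M=J(n/3+1)$. Let $E_M$ be the whole space.

On $E_{j,l}$ we have $q^+(z_i)=0$ for $i>jb$. By (11) and Lemma 8(c), $m_i=0$ for $i>(j+1)b$. Block $i$ of $\nabla F$ is $Az_i-m_i\nabla X(z_i)$, and $A$ is tridiagonal. Using (11) again, $\nabla F(E_k)\subseteq E_{k+1}$. Proposition 1(d) applies on all of $E_{M-1}$.

For $d\ge2nT$ and $U\in\mathbb R^{d\times nT}$ with orthonormal columns, put
$$f_U(x)=F(U^\top x)+\tfrac12\|(I-UU^\top)x\|^2.$$
This function inherits all of Proposition 1.

Fix in advance the columns that belong to $E_0$. When query $k\le M$ arrives, choose the new columns belonging to $E_k$ orthogonal to all earlier columns and to the first $k$ queries. Then the $k$-th query satisfies $z=U^\top x\in E_{k-1}$. Its value, and its gradient $x+U(\nabla F(z)-z)$, involve only columns already chosen. So the answers are consistent with the final $f_U$, and all $M\ge Jn/3$ queries fail.

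### D.3 Proof of Theorem 2

Take $p=2$. We will have $T\le N$, so we may take $\Lambda=\ln^{C_1}N$ for a large absolute $C_1$. Use the function $Bf_U(x/r)$, with

$$r=\frac{\Lambda^2\bar\gamma}{\rho},\qquad B=\Lambda\bar\gamma r^2,\qquad\eta=\frac{\rho\epsilon}{\Lambda^2\bar\gamma^2},\qquad T=\Big\lfloor\frac N{\Lambda^4}\Big\rfloor.$$

Take $n=1$ for parts (a) and (b), and $n=3\lfloor\sqrt{\ell/\bar\gamma}/(3\Lambda)\rfloor$ for part (c). For large $C$ and $N_0$, the hypotheses ensure that $1/T\le\eta\le1/10$, that $n\ge3$ in part (c), and that $d$ is large enough.

By Proposition 1, the rescaled function has the following properties.

- Its margin is at least $B/(\Lambda r^2)=\bar\gamma$.
- Its Hessian has Lipschitz constant at most $B\Lambda/r^3=\rho$.
- Its gradient has Lipschitz constant at most $\Lambda^2\bar\gamma n^2\le\ell$.
- Its initial gap is at most $B\Lambda\eta T=\Lambda^4\bar\gamma\epsilon T/\rho\le\Delta$.

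At every failed query, the gradient norm exceeds $B\eta/(\Lambda r)=\epsilon$. Since $b$ and $\Lambda$ are polylogarithmic in $N$, the counts $J$, $J\lfloor d/2\rfloor$ and $Jn/3$ give (a), (b) and (c). □

### D.4 Proof of Theorem 3

Use Type I with order $\max\{p,2\}$ and $\eta=1/10$. Take $\Lambda=\ln^{C_1}N$, with $C_1$ large depending on $p$. Consider $Bf_U(x/r)$, with

$$r=(10\Lambda^2\epsilon/L)^{1/p},\qquad B=10\Lambda\epsilon r,\qquad T=\lfloor\Delta/(\Lambda^2\epsilon r)\rfloor.$$

Its $p$-th derivative has Lipschitz constant at most $B\Lambda/r^{p+1}=L$, and its initial gap is at most $\Delta$. Its margin is at least
$$10\epsilon/r\ge L^{1/p}\epsilon^{(p-1)/p}/\ln^CN.$$
The gradient norm at every failed query exceeds $\epsilon$. Finally, $T\le N$ and $J\ge N/\ln^{O(1)}N$, so Section D.1 gives both bounds. □
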